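\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\Rel}{\textsc{Rel}}
\newcommand{\yhat}{\hat{y}}
\newcommand{\chat}{\hat{c}}
\newcommand{\rhat}{\hat{r}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{An Optimistic Relaxation for Oracle-Efficient\\ Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Banihashem, Hajiaghayi, Shin and Springer (NeurIPS 2023) on contextual bandits with i.i.d.\ contexts and adversarial costs. With $K$ actions, $T$ rounds, a policy class $\Pi$ and sampling access to the contexts, expected regret $O(T^{2/3}(K\log|\Pi|)^{1/3})$ is attainable using $K+1$ calls per round to an offline optimization oracle. Our learner is $\epsilon$-greedy, and completes its data with a simulated future in which every action earns the largest possible reward. The analysis consists of one pointwise inequality with two cases, a telescoping sum, and the standard bound on an expected maximum. It needs no minimax theorem, symmetrization, discretization or water-filling. It recovers the original bound with the same constants against an adaptive adversary, and uses only $1+\lceil\log_2K\rceil$ oracle calls per round.
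\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{contextual bandits problem}, a learner repeatedly sees a context, picks one of $K$ actions, and is told the cost of that action alone. After $T$ rounds it is compared with the best member of a class $\Pi$ of \emph{policies}, which map contexts to actions. The \textsc{Exp4} algorithm \citep{auer2002} has regret $O(\sqrt{TK\log|\Pi|})$ even for adversarial costs, but it stores a weight for every policy. An \emph{oracle-efficient} learner instead accesses $\Pi$ only through an Empirical Risk Minimization (ERM) oracle.

For stochastic costs, \citet{langford2007} showed that uniform exploration combined with ERM has regret $O(T^{2/3}(K\log|\Pi|)^{1/3})$, and square-root regret followed \citep{dudik2011,agarwal2014}. The oracle-efficient study of adversarial costs began with \citet{rakhlin2016} and \citet{syrgkanis2016a}. When the contexts are i.i.d.\ from a distribution that the learner can sample, \citet{syrgkanis2016b} obtained regret $O((TK)^{2/3}(\log|\Pi|)^{1/3})$. \citet[Theorem~7]{bhss2023} then reached the rate of Langford and Zhang. They proved the bound
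\begin{equation}\label{eq:bound}
  \E[\Reg]\le 4\sqrt{\frac{TK\log|\Pi|}{\gamma}}+\gamma T
\end{equation}
for every exploration rate $\gamma$ with $K\log|\Pi|/(2T)<\gamma\le1$, using $K+1$ calls per round to an oracle that returns only the optimal value.

Their proof has several layers. The cost estimates are randomly rounded to a finite set. Each round solves a minimax program over distributions on that set, by water-filling. The value of the program is bounded through the minimax theorem, a ghost sample, Rademacher symmetrization, and a maximization over the adversary's distribution. A general lemma on relaxations and a bound on a Rademacher average finish the argument.

\subsection{Our contribution and techniques}\label{sec:contribution}

We prove \eqref{eq:bound} from first principles, keeping only a telescoping sum and a maximal inequality from this outline. The formal statement is Theorem~\ref{thm:main}.

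\begin{theorem}[Informal]
For every $\gamma\in(0,1]$, Algorithm~\ref{alg:main} satisfies \eqref{eq:bound} against an adaptive adversary, so a suitable $\gamma$ gives expected regret $O(T^{2/3}(K\log|\Pi|)^{1/3})$. It makes at most $1+\lceil\log_2K\rceil$ calls per round to a value-of-ERM oracle.
\end{theorem}

As in earlier work, the learner fills the remaining rounds with hallucinated data. The new point is the choice of these data. In place of random signs, we use \emph{the estimates that exploration would produce if every future reward were~$1$}. The learner follows the best policy on the completed data.

Consider the score of the best policy when a hallucinated round is replaced by a real one. The two rounds can share their context and their explored action, so the only change is that one reward falls from $1$ to its true value. The best score therefore cannot rise. If the explored action is the learner's greedy action, the score falls by exactly the estimated cost of that action. Hence the expected cost of the greedy actions is at most the expected total fall of the best score, which telescopes. The optimism is cheap because it adds the same amount to every policy on average. Only its fluctuations enter the regret.

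This proof uses a simpler algorithm than that of \citet{bhss2023}. Appendix~\ref{app:original} shows that the same observation about the greedy action also gives a short analysis of their algorithm, unchanged. The main text does not depend on the appendix.

\subsection{Related work}\label{sec:related}

\textbf{Contextual bandits.}
Two recent papers treat the same problem. \citet{buzaglo2026} combine uniform exploration with Gaussian perturbations of past contexts. They need no samples from the context distribution, and obtain regret $O((TK)^{2/3}(\log|\Pi|)^{1/3}\log^{4/3}T)$ through disagreement regions and a change of measure. \citet{bh2026} obtain the nearly optimal regret $O(\sqrt{TK\log(2|\Pi|)}\log(2KT))$ for cost functions fixed before play, with polynomially many oracle calls. Their proof uses mutual information, Pr\'ekopa's theorem and stochastic gradient descent over noise scales. Each result is stronger than ours in an important respect, but neither gives \eqref{eq:bound} with $O(K)$ calls per round. Our algorithm has the same $\epsilon$-greedy outer loop as that of Buzaglo and Hazan, who also bound the estimation error as a separate term.

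\textbf{Online learning with adversarial rewards.}
Random playout is an established method \citep{cesabianchi2011,rakhlin2012}, brought to contextual bandits by \citet{rakhlin2016}. \citet{rakhlin2012} showed that it can lead to Follow-the-Perturbed-Leader \citep{kalai2005}. A close ancestor of our strategy is that of \citet{abernethy2008} for experts with a loss budget, which follows the expert that survives a playout of uniformly random unit losses. The insight that hallucinated vectors should have a single nonzero entry is due to \citet{bhss2023}, and it is responsible for the dependence on $K$ here too.

\textbf{Oracle efficient online learning.}
An ERM oracle does not suffice for efficient online learning in general \citep{hazan2016}. Under assumptions on the contexts, perturbing the leader by fake examples is a familiar remedy \citep{syrgkanis2016a,block2022,haghtalab2022}. Both \citet{buzaglo2026} and \citet{bh2026} find the leader's action with $K$ value queries, each favoring one action by one unit. Lemma~\ref{lem:oracle} applies their test to sets of actions. To our knowledge, the optimistic playout and the coupling in Section~\ref{sec:proof_step} have not been used for this problem before.

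\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and problem setup}

Let $[K]=\{1,\dots,K\}$. We write $\be_i$ for the standard basis vectors of $\mathbb{R}^K$, and $\zero$ and $\one$ for the constant vectors. Inequalities between vectors are coordinatewise. The class $\Pi$ is a finite set of at least two maps from contexts to $[K]$.

Let $\mH_{t-1}$ denote everything that happened before round $t$, including the learner's random draws. Round $t$ has three steps.
\begin{enumerate}
\item A context $x_t\sim\mD$ is drawn independently of $\mH_{t-1}$ and revealed.
\item The adversary chooses $c_t\in[0,1]^K$, knowing $\mH_{t-1}$ and $x_t$.
\item Using fresh randomness, which may include samples from $\mD$, the learner chooses $\yhat_t\in[K]$. It observes only $c_t(\yhat_t)$.
\end{enumerate}
The adversary thus knows the law $q_t$ of $\yhat_t$ given $\mH_{t-1}$ and $x_t$, but not the learner's draws in the current round. The regret is
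\[
  \Reg:=\sum_{t=1}^T\langle q_t,c_t\rangle-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(\pi(x_t)).
\]
Given a list of contexts $z_s$ and vectors $v_s\in\mathbb{R}^K$, the \emph{value-of-ERM oracle} returns the number $\min_{\pi\in\Pi}\sum_sv_s(\pi(z_s))$. This is the setting of \citet{bhss2023}.

\subsection{Relaxation based algorithms}

A relaxation \citep{rakhlin2012} is a potential $\Rel_t$, determined by the first $t$ rounds, whose expected decrease pays for the learner's cost in each round. The total expected cost is then controlled by $\Rel_0-\E[\Rel_T]$. We borrow this viewpoint, but use no result from the general theory.

\section{Contextual Bandits Algorithm}\label{sec:algo}

Fix $\gamma\in(0,1]$ and put $M:=K/\gamma$.

\textbf{Unbiased reward vectors.}
We work with the rewards $r_t:=\one-c_t$. An \emph{exploration vector} is a random vector $w$ that equals $M\be_i$ with probability $1/M$ for each $i\in[K]$, and equals $\zero$ with the remaining probability $1-\gamma$. For every $i$,
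\begin{equation}\label{eq:moments}
  \E[w(i)]=1,\qquad |w(i)-1|\le M,\qquad \E[(w(i)-1)^2]=M-1.
\end{equation}
In round $t$ the learner draws a fresh exploration vector $w_t$, and plays $i$ if $w_t=M\be_i$. It can therefore always compute the estimate
\begin{equation}\label{eq:estimate}
  \rhat_t(i):=w_t(i)\,r_t(i),\qquad i\in[K].
\end{equation}

\textbf{Relaxation function.}
A \emph{playout} $\rho_t=(\tx_\tau,\tw_\tau)_{\tau=t+1}^T$ consists of contexts $\tx_\tau\sim\mD$ and exploration vectors $\tw_\tau$, all independent. Note that $\tw_\tau$ is the estimate \eqref{eq:estimate} for the reward vector $\one$. For $0\le t\le T$, define
\begin{equation}\label{eq:rel}
  \Rel_t:=\E_{\rho_t}\Big[\max_{\pi\in\Pi}\Big(\sum_{\tau\le t}\rhat_\tau(\pi(x_\tau))+\sum_{\tau>t}\tw_\tau(\pi(\tx_\tau))\Big)\Big],
\end{equation}
where the real data are held fixed. The learner never computes this quantity.

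\textbf{Randomized strategy.}
In round $t$ the learner draws a fresh playout $\rho_t$, independent of $w_t$, and scores each policy on all rounds other than $t$:
\[
  A_t(\pi):=\sum_{\tau<t}\rhat_\tau(\pi(x_\tau))+\sum_{\tau>t}\tw_\tau(\pi(\tx_\tau)).
\]
Call an action \emph{leading} if some maximizer of $A_t$ takes it at $x_t$. When it does not explore, the learner plays a leading action $j_t$. The best score when round $t$ is assigned a vector $v\in\mathbb{R}^K$ is
\begin{equation}\label{eq:F}
  F_t(v):=\max_{\pi\in\Pi}\big(A_t(\pi)+v(\pi(x_t))\big).
\end{equation}
A bonus $u\ge0$ on a leading action raises one maximal score by $u$, and raises no score by more. Thus
\begin{equation}\label{eq:leader}
  F_t(u\,\be_{j_t})=F_t(\zero)+u\qquad\text{for all }u\ge0.
\end{equation}

\begin{lemma}\label{lem:oracle}
A leading action can be found with at most $1+\lceil\log_2K\rceil$ calls to the value-of-ERM oracle.
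\end{lemma}
\begin{proof}
Each value of $F_t$ takes one call, with all vectors negated. A set $S\subseteq[K]$ contains a leading action if and only if $F_t(\sum_{i\in S}\be_i)=F_t(\zero)+1$. Compute $F_t(\zero)$ and use binary search.
\end{proof}

If the oracle returns an optimal policy, a single call suffices.

\begin{algorithm}[ht]
\For{$t=1,\dots,T$}{
  Observe $x_t$ and draw a fresh playout $\rho_t$\;
  Find a leading action $j_t$ by Lemma~\ref{lem:oracle}\;
  Draw a fresh exploration vector $w_t$\;
  Play $\yhat_t=i$ if $w_t=M\be_i$, and $\yhat_t=j_t$ if $w_t=\zero$\;
  Observe $c_t(\yhat_t)$ and store $x_t$ and $\rhat_t=(1-c_t(\yhat_t))\,w_t$\;
}
\caption{$\epsilon$-greedy with an optimistic playout}\label{alg:main}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We state two ingredients and the main result, and then prove them in order. The first ingredient says that the relaxation pays for the leading action.

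\begin{theorem}\label{thm:step}
For every $t\in[T]$, Algorithm~\ref{alg:main} satisfies $\E[c_t(j_t)]\le\E[\Rel_{t-1}]-\E[\Rel_t]$.
\end{theorem}

The second is a standard maximal inequality, which handles both ends of the telescoping sum.

\begin{lemma}\label{lem:max}
Suppose that $M\log|\Pi|\le T$. For each $\pi\in\Pi$, let $X_1(\pi),\dots,X_T(\pi)$ be martingale differences whose absolute values and conditional variances are at most $M$. Then
\[
  \E\Big[\max_{\pi\in\Pi}\sum_{t=1}^TX_t(\pi)\Big]\le2\sqrt{MT\log|\Pi|}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1]$ and every adaptive adversary, Algorithm~\ref{alg:main} satisfies
\[
  \E[\Reg]\le4\sqrt{\frac{TK\log|\Pi|}{\gamma}}+\gamma T.
\]
If $T\ge4K\log|\Pi|$, the choice $\gamma=(4K\log|\Pi|/T)^{1/3}$ gives $\E[\Reg]\le3\,T^{2/3}(4K\log|\Pi|)^{1/3}$. Each round uses at most $1+\lceil\log_2K\rceil\le K$ calls to the value-of-ERM oracle.
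\end{theorem}

\subsection{Proof of Theorem~\ref{thm:step}}\label{sec:proof_step}

We claim that, for every outcome of the random draws,
\begin{equation}\label{eq:key}
  w_t(j_t)\,c_t(j_t)\le F_t(w_t)-F_t(\rhat_t).
\end{equation}
If $w_t(j_t)=0$, this holds because $\rhat_t\le w_t$ and $F_t$ is monotone. Otherwise $w_t=M\be_{j_t}$ and $\rhat_t=Mr_t(j_t)\be_{j_t}$, and by \eqref{eq:leader} both sides equal $M-Mr_t(j_t)$.

It remains to take the expectation of each term in \eqref{eq:key}.
\begin{itemize}
\item The vector $w_t$ has mean $\one$ and is independent of $(j_t,c_t)$. So the left side has mean $\E[c_t(j_t)]$.
\item Given $\mH_{t-1}$, the pair $(x_t,w_t)$ followed by $\rho_t$ has the law of a fresh playout for rounds $t,\dots,T$. So $\E[F_t(w_t)]=\E[\Rel_{t-1}]$.
\item The playout $\rho_t$ is independent of $(\mH_{t-1},x_t,c_t,w_t)$, which determines the data $(x_\tau,\rhat_\tau)_{\tau\le t}$. So $\E[F_t(\rhat_t)]=\E[\Rel_t]$.\qed
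\end{itemize}

\subsection{Proof of Lemma~\ref{lem:max}}

Let $\lambda=\sqrt{\log|\Pi|/(MT)}$, so that $\lambda M\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\lambda X_t(\pi)}$ is at most $1+\lambda^2M\le e^{\lambda^2M}$. Jensen's inequality and the tower rule give
\[
  \exp\Big(\lambda\,\E\Big[\max_\pi\sum_tX_t(\pi)\Big]\Big)\le\sum_\pi\E\Big[\prod_te^{\lambda X_t(\pi)}\Big]\le|\Pi|\,e^{\lambda^2MT}=|\Pi|^2.
\]
Take logarithms and divide by $\lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $M\log|\Pi|\le T$, since otherwise the bound exceeds $T$ while $\Reg\le T$. The learner explores with probability $\gamma$, so $\E\langle q_t,c_t\rangle=\E[c_t(\yhat_t)]\le\gamma+\E[c_t(j_t)]$. Summing Theorem~\ref{thm:step} over $t$ and using $c_t=\one-r_t$, we get
\begin{align*}
  \E[\Reg]
  &\le\gamma T+(\Rel_0-T)+\E\Big[\max_\pi\sum_tr_t(\pi(x_t))-\Rel_T\Big]\\
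  &\le\gamma T+\E\Big[\max_\pi\sum_t\big(\tw_t(\pi(\tx_t))-1\big)\Big]
   +\E\Big[\max_\pi\sum_tr_t(\pi(x_t))\big(1-w_t(\pi(x_t))\big)\Big].
\end{align*}
The second line uses \eqref{eq:estimate}, \eqref{eq:rel} and $\max f-\max g\le\max(f-g)$. In both sums the exploration vector of round $t$ is independent of the earlier rounds and of the current context and rewards. By \eqref{eq:moments} and $r_t\in[0,1]^K$, Lemma~\ref{lem:max} applies to both. Hence $\E[\Reg]\le\gamma T+4\sqrt{MT\log|\Pi|}$, as claimed. For the stated choice of $\gamma$ this equals $3\gamma T$. Lemma~\ref{lem:oracle} gives the number of oracle calls.\qed

\section{Conclusion}

The regret bound of \citet{bhss2023} is attained by $\epsilon$-greedy once its data are completed with an optimistic random future. A real round is then dominated by the hallucinated round it replaces, and monotonicity of a maximum does the work previously done by minimax duality and symmetrization. The argument relies on uniform exploration and on samples from $\mD$. It would be interesting to find equally short proofs of the results of \citet{bh2026}, who avoid the $T^{2/3}$ cost of the former, and \citet{buzaglo2026}, who dispense with the latter.

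\appendix

\section{A short analysis of the original algorithm}\label{app:original}

Identity \eqref{eq:leader} also removes the minimax theorem, symmetrization and water-filling from the analysis of Algorithm~1 of \citet{bhss2023}. As before, we may assume $M\log|\Pi|\le T$.

\textbf{The algorithm.}
Its hallucinated vectors are copies of a vector $\xi$ that takes each of the $2K$ values $\pm2M\be_i$ with probability $1/(2M)$, and is $\zero$ otherwise. Define $\Rel_t$, $A_t$ and $F_t$ as in Section~\ref{sec:algo}, with $\xi_\tau$ in place of $\tw_\tau$ and the negated cost estimates $-\chat_\tau$ in place of $\rhat_\tau$. Put
\[
  \eta(i):=\frac{F_t(\zero)-F_t(-M\be_i)}{M}\in[0,1].
\]
For $c\in[0,1]^K$, let $P_c$ be the law of a vector that equals $M\be_i$ with probability $c(i)/M$ for each $i$, and is $\zero$ otherwise. The algorithm chooses a distribution $q_t^*$ on $[K]$ that minimizes
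\[
  V(q):=\max_{c\in[0,1]^K}\E_{\chat\sim P_c}\big[\langle q,\chat\rangle+F_t(-\chat)\big]
  =F_t(\zero)+\max_{c\in[0,1]^K}\langle q-\eta,c\rangle.
\]
It draws $\yhat_t$ from $p_t=(1-\gamma)q_t^*+(\gamma/K)\one$. It then sets $\chat_t=M\be_{\yhat_t}$ with probability $c_t(\yhat_t)/(Mp_t(\yhat_t))$, and $\chat_t=\zero$ otherwise. Given $\mH_{t-1}$, $x_t$, $c_t$ and $\rho_t$, this estimate has law $P_{c_t}$. In particular, $\rho_t$ is independent of the data $(x_\tau,\chat_\tau)_{\tau\le t}$.

\textbf{The minimizer.}
Let $j$ be a leading action. Penalizing any other action leaves the maximal score unchanged, so $\eta(i)=0$ for $i\ne j$. Taking $c=\one$ gives $V(q)\ge F_t(\zero)+1-\eta(j)$, with equality exactly when $q\ge\eta$. Thus $\eta+(1-\sum_i\eta(i))\one/K$ is a minimizer, and it is computed with $K+1$ oracle calls.

\textbf{One round.}
The function $F_t$ is convex, so every summand below is nonnegative. Keeping only $i=j$, and then using \eqref{eq:leader} and convexity once more,
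\begin{align*}
  \E_\xi[F_t(\xi)]-F_t(\zero)
  &=\sum_{i=1}^K\frac{F_t(2M\be_i)+F_t(-2M\be_i)-2F_t(\zero)}{2M}\\
  &\ge1+\frac{F_t(-2M\be_j)-F_t(\zero)}{2M}\ \ge\ 1-\eta(j).
\end{align*}
Hence $V(q_t^*)\le\E_\xi[F_t(\xi)]$. Take $c=c_t$ in the definition of $V$ and compute expectations as in Section~\ref{sec:proof_step}. This gives $\E\langle q_t^*,c_t\rangle+\E[\Rel_t]\le\E[\Rel_{t-1}]$.

\textbf{The regret.}
Lemma~\ref{lem:max}, applied to $X_t(\pi)=\xi_t(\pi(\tx_t))/2$, gives $\Rel_0\le4\sqrt{MT\log|\Pi|}$. Summing over $t$, we obtain for every adaptive adversary
\[
  \E\Big[\sum_tc_t(\yhat_t)\Big]\le\gamma T+4\sqrt{MT\log|\Pi|}+\E\Big[\min_\pi\sum_t\chat_t(\pi(x_t))\Big].
\]
Since the estimates are unbiased, the last term is at most the expected cost of any fixed policy. If the costs are fixed in advance or depend only on the contexts, then conditioning on the contexts bounds it by $\E[\min_\pi\sum_tc_t(\pi(x_t))]$, which proves \eqref{eq:bound}. The corresponding steps of \citet[Lemma~3 and Appendix~D]{bhss2023} likewise hold the cost sequence fixed.

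If the costs react to the learner's past draws and the comparator is also chosen in hindsight, we apply Lemma~\ref{lem:max} once more, to $(\chat_t-c_t)(\pi(x_t))$. For the original algorithm this gives \eqref{eq:bound} with $6$ in place of $4$. Theorem~\ref{thm:main} has the constant $4$ in this case as well.

\end{document}
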